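\documentclass[12pt,letterpaper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\setlist{noitemsep}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Purifiable Truthful Equilibrium by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{jiang2022} proves that purifiable truthful equilibria exist, and characterizes them, in evidence games with two states, finitely many pieces of evidence and actions, and a receiver whose payoff has increasing differences. That proof rests on a separate characterization of truth-leaning equilibria in games with continuous actions. We give a short, self-contained proof of the same theorem. Sender types transfer value to the types that can imitate them, and the transfers minimize a sum of squares. The first-order conditions of this problem are the equilibrium conditions of every disturbed game. Thus an equilibrium exists because the minimum is attained, and beliefs are unique because the square is strictly convex. An explicit payoff shock completes the proof.

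\medskip
\noindent\textsc{JEL Codes:} C72, D82, D83
\end{abstract}

\section{Introduction}

A firm applying for a loan chooses which of its documents to show the bank. It cannot forge a document, but it can leave one out, and the bank reads the application with this in mind. Such evidence games typically have many equilibria. \citet{hkp2017} (henceforth HKP) select the \emph{truth-leaning} ones, in which the sender withholds evidence only for a strict gain and the receiver reads unexpected disclosures literally.

\citet{jiang2022} shows that no equilibrium need survive this selection when the receiver has finitely many actions. The remedy proposed there is to give the receiver a private payoff shock, as in \citet{harsanyi1973}, and let the shock vanish. Limits of truth-leaning outcomes of these disturbed games are called \emph{purifiable truthful equilibria}. Jiang's main theorem assumes two states, a finite preordered set of evidence, and increasing differences. It says that purifiable truthful equilibria exist and are perfect Bayesian, and it describes all of them. They share one system of beliefs \(\mu^\star\), the sender's strategy ranges over a closed convex set \(\Sigma^\star\), and the receiver may use any best response that depends on the disclosure only through his belief. This paper gives an elementary proof of that theorem under the same assumptions.

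The hard part is to show that each disturbed game has a truth-leaning equilibrium and that its beliefs are unique. \citet{jiang2022} passes to an auxiliary game with continuous actions and imports both facts from \citet{jiang2019}, where the sender's value is characterized by inequalities on lower contour sets and her strategy is built by induction. Another route is through HKP, who obtain existence from a fixed point of a perturbed game and a limit, and uniqueness of the outcome from a comparison with optimal mechanisms. \citet{rappoport2025} describes the outcome by a recursively constructed partition of the types, and \citet{gt2026} use greedy partitions for the related notion of coalition-proof equilibrium. All four papers cover environments beyond the one needed here.

We replace this part of the argument by the minimization of one quadratic function over a nonnegative orthant. A minimizer, once normalized, is an equilibrium strategy of the sender, and every equilibrium yields a minimizer. This gives existence and uniqueness together, for beliefs both on and off the path. There is no fixed point, induction, auxiliary game, or mechanism design problem, and no duality or flow theorem is invoked. We also replace the construction of the purifying disturbances by a formula.

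Several ingredients have precedents. Under quadratic loss, HKP's commitment theorem identifies the sender's value with a monotone least-squares fit, and our problem is a variant of the classical dual of that isotonic regression \citep{bb1972}. The variation is to square separately what a type has after paying and what she has after receiving, which lets us read a strategy directly off the solution. For two receiver actions, linear programs and flows are used to study persuasion by \citet{gr2004} and \citet{sher2014}. The division of types into truthful ones and ones whose evidence is never disclosed appears in HKP and \citet{jiang2019}. From \citet{jiang2022} we retain, and prove again, the observation that shocks make the sender's payoff strictly increasing in the belief, the necessity half of the characterization, and the idea of drawing an optimal action independently for each belief.

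Section \ref{sec2} illustrates the method. Section \ref{sec3} gives the model, Section \ref{sec4} states the results, and Section \ref{sec5} concludes. The Appendix contains the proofs.

\section{A Simple Example} \label{sec2}

A firm holds a first appraisal (type 1), a second appraisal (type 2), or both (type 3), each with probability \(\frac13\). Either appraisal is good news alone, but the two contradict each other: the firm is sound with probability \(0.8\), \(0.6\), and \(0.1\), respectively. At least one appraisal must be submitted, so only type 3 has a choice. The bank gains 1 from lending to a sound firm, loses 1 from lending to an unsound one, and gets 0 from refusing.

By imitating type \(i\), type 3 raises her own standing and lowers that of type \(i\). Think of this as a transfer \(s_i\geq0\), and choose the transfers to minimize
\[
(0.8-s_1)^2+(0.6-s_2)^2+(0.1+s_1+s_2)^2 .
\]
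The solution is \(s_1=0.3\), \(s_2=0.1\), at which each bracket equals \(\frac12\). Now let type 3 imitate the others in proportion to what she receives from them, that is, with probabilities \(\frac34\) and \(\frac14\). The bank's posteriors after the two appraisals are
\[
\frac{0.8+\frac34(0.1)}{1+\frac34}=\frac12
\qquad\text{and}\qquad
\frac{0.6+\frac14(0.1)}{1+\frac14}=\frac12 .
\]
So type 3 is willing to randomize, and the minimization has found both the beliefs and the mixed strategy.

At belief \(\frac12\) the bank is indifferent. Give it a private bonus for lending that equals \(1/n\) with probability \(q\) and \(-1/n\) otherwise, plus normal noise of order \(1/n^2\). As \(n\to\infty\), it lends with probability \(q\) after either appraisal. Any \(q\in[0,1]\) can be reached in this way. The general proof consists of these two constructions.

\section{The Evidence Game} \label{sec3}

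The model and the solution concepts are those of \citet{jiang2022}.

\subsection{Evidence and disclosure}

The state is \(G\) with probability \(\pi_0\in(0,1)\) and \(B\) otherwise. In state \(\omega\), the evidence, or type, of the sender (she) is drawn from a distribution \(F_\omega\) on a finite set \(E\). The probability of \(e\) and its face value are
\[
p(e)=\pi_0F_G(e)+(1-\pi_0)F_B(e),\qquad \nu(e)=\pi_0F_G(e)/p(e).
\]
Here \(p(e)>0\) for all \(e\), as the definition of face value in \citet{jiang2022} also requires. Type \(e\) may disclose any \(m\precsim e\), where \(\precsim\) is a reflexive and transitive relation on \(E\). A sender strategy is a map \(\sigma:E\to\Delta(E)\) with \(\sigma(m|e)=0\) unless \(m\precsim e\). A disclosure \(m\) is \emph{off path} if \(\sigma(m|e)=0\) for all \(e\).

\subsection{Payoffs and disturbances}

The receiver (he) sees \(m\) and picks an action from \(A=\{a_1<\dots<a_K\}\subset\mathbb{R}\), where \(K\geq2\). Action \(a\) pays the sender \(a\) and the receiver \(u_R(a,\omega)\). We assume \emph{increasing differences}: \(d(a)=u_R(a,G)-u_R(a,B)\) is strictly increasing. At belief \(b\) on state \(G\), the receiver expects \(U(a,b)=u_R(a,B)+b\,d(a)\).

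A \emph{disturbance} is an absolutely continuous probability distribution \(\eta\) on \(\mathbb{R}^A\) with full support. In the disturbed game \(\mathcal{G}_R(\eta)\), the receiver privately observes an independent shock \(\zeta\sim\eta\), and \(\zeta(a)\) is added to his payoff from \(a\). His optimal actions with and without the shock are
\[
\tau(b,\zeta)=\argmax_{a\in A}\,[U(a,b)+\zeta(a)],\qquad \phi(b)=\tau(b,0).
\]
If \(a\in\tau(b,\zeta)\) and \(a'\in\tau(b',\zeta)\), adding the two optimality inequalities gives \((b'-b)[d(a')-d(a)]\geq0\). Hence
\begin{equation}\label{mono}
b<b'\ \Rightarrow\ \max\tau(b,\zeta)\leq\min\tau(b',\zeta).
\end{equation}

\subsection{Strategies and equilibrium}

Let \(\rho:E\to\Delta(A)\) give the distribution of the receiver's action after each disclosure, and let \(\mu:E\to[0,1]\) give his belief. We use the following conditions.
\begin{description}
\item[(Sender optimality)] If \(\sigma(m|e)>0\), then \(m\) maximizes \(\sum_a a\rho(a|m')\) over \(m'\precsim e\).
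\item[(Receiver optimality)] Each \(\rho(\cdot|m)\) is supported on \(\phi(\mu(m))\).
\item[(Bayesian consistency)] \(\sum_e p(e)\sigma(m|e)[\nu(e)-\mu(m)]=0\) for all \(m\).
\item[(Truth-leaning)] If disclosing \(e\) is optimal for type \(e\), then \(\sigma(e|e)=1\).
\item[(Off-path beliefs)] If \(m\) is off path, then \(\mu(m)=\nu(m)\).
\end{description}
The third is Bayes' rule with the denominator cleared, and it is vacuous off path. The first three define a \emph{perfect Bayesian equilibrium} of the undisturbed game.

In \(\mathcal{G}_R(\eta)\), a receiver strategy is a measurable map \(r:E\times\mathbb{R}^A\to\Delta(A)\), which induces \(\rho(a|m)=\int r(a|m,\zeta)\,\eta(d\zeta)\). It is a \emph{best response to} \(\mu\) if \(r(\cdot|m,\zeta)\) is always supported on \(\tau(\mu(m),\zeta)\). Choosing \(\max\tau(\mu(m),\zeta)\) is one such strategy. A \emph{truth-leaning equilibrium} of \(\mathcal{G}_R(\eta)\) is a triple \((\sigma,r,\mu)\) that satisfies the five conditions, with receiver optimality replaced by the requirement that \(r\) be a best response to \(\mu\). Its \emph{outcome} is \((\sigma,\rho,\mu)\).

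A \emph{purifiable truthful equilibrium} is a limit of truth-leaning equilibrium outcomes of games \(\mathcal{G}_R(\eta^n)\), for some disturbances \(\eta^n\) that converge weakly to the point mass \(\delta_0\).

\section{Characterization of Purifiable Truthful Equilibrium} \label{sec4}

\subsection{Disturbed games}

Given a function \(\mu:E\to\mathbb{R}\), write
\[
V(e)=\max_{m\precsim e}\mu(m),\qquad W=\{e\in E:\mu(e)<V(e)\}.
\]
Thus \(V(e)\) is the highest belief that type \(e\) can induce, and \(W\) is the set of types who must withhold evidence to induce it. Call \((\sigma,\mu)\) a \emph{reduced equilibrium} if it is Bayesian consistent and
\begin{enumerate}[label=(R\arabic*),leftmargin=4em]
\item \(\sigma(m|e)>0\) implies \(\mu(m)=V(e)\);
\item \(\sigma(e|e)=1\) for all \(e\notin W\);
\item \(\mu(e)=\nu(e)\) for all \(e\in W\).
\end{enumerate}
By transitivity, \(m\precsim e\) implies \(V(m)\leq V(e)\). Therefore
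\begin{equation}\label{trans}
m\precsim e\ \text{ and }\ \mu(m)=V(e)\ \Rightarrow\ m\notin W.
\end{equation}
In particular, \emph{under (R1) and (R2), the off-path disclosures are exactly the elements of \(W\)}.

\begin{lmm}\label{reduce}
For any disturbance \(\eta\), a triple \((\sigma,r,\mu)\) is a truth-leaning equilibrium of \(\mathcal{G}_R(\eta)\) if and only if \((\sigma,\mu)\) is a reduced equilibrium and \(r\) is a best response to \(\mu\). In that case,
\begin{equation}\label{choice}
\rho(a|m)=\eta\{\zeta:a\in\tau(\mu(m),\zeta)\}.
\end{equation}
\end{lmm}

\subsection{A least-squares problem}

A \emph{transfer} is an array \(\lambda\in\mathbb{R}_+^{E\times E}\) with \(\lambda(m,e)=0\) unless \(m\precsim e\). We say that \(m\) pays \(\lambda(m,e)\) and that \(e\) receives it. Each type has two accounts, both starting at her face value. Payments are taken from the first, and receipts are added to the second:
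\[
x(m)=\nu(m)-\frac{1}{p(m)}\sum_{e}\lambda(m,e),\qquad
y(e)=\nu(e)+\frac{1}{p(e)}\sum_{m}\lambda(m,e).
\]
Note that \(x\leq\nu\leq y\). The problem is to minimize, over all transfers,
\[
Q(\lambda)=\sum_{e\in E}p(e)\left[x(e)^2+y(e)^2\right].
\]

\begin{lmm}\label{squares}
The minimum of \(Q\) is attained, and all minimizers have the same \(x\), denoted \(\mu^\star\). A reduced equilibrium exists, and every reduced equilibrium has \(\mu=\mu^\star\).
\end{lmm}

With a single account for net receipts, value could be relayed through intermediate types at no cost. With two accounts, no type both pays and receives at a minimum. We can then let those who receive imitate those who pay them, as in Section \ref{sec2}.

Let \(\Sigma^\star\) be the set of \(\sigma\) for which \((\sigma,\mu^\star)\) is a reduced equilibrium. With \(\mu^\star\) fixed, the conditions on the strategy \(\sigma\) are linear equations, so \(\Sigma^\star\) is a nonempty compact convex polytope. By the two lemmas, every disturbed game has truth-leaning equilibria, and they are exactly the triples \((\sigma,r,\mu^\star)\) with \(\sigma\in\Sigma^\star\) and \(r\) a best response to \(\mu^\star\). This proves Lemma 3 of \citet{jiang2022}, and shows that \(\Sigma^\star\) and \(\mu^\star\) are the objects so named there.

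\subsection{Purification}

\begin{thm}[{\citealp[Theorem 4]{jiang2022}}]\label{main}
In the game of Section \ref{sec3}, \((\sigma,\rho,\mu)\) is a purifiable truthful equilibrium if and only if
\begin{enumerate}[label=(\roman*)]
\item \(\sigma\in\Sigma^\star\) and \(\mu=\mu^\star\);
\item \(\rho(\cdot|m)\) is supported on \(\phi(\mu(m))\) for every \(m\);
\item \(\rho(\cdot|m)=\rho(\cdot|m')\) whenever \(\mu(m)=\mu(m')\).
\end{enumerate}
Such a triple exists, and every such triple is a perfect Bayesian equilibrium.
\end{thm}

Given the lemmas, the remaining task is to find one shock that breaks the receiver's ties as prescribed at all beliefs at once. By \eqref{mono}, the actions optimal at different beliefs span intervals that meet at most at endpoints. So we can place a tent on each interval, with its peak at the desired action, and add the tents.

\section{Conclusion} \label{sec5}

In two-state finite evidence games with increasing differences, one least-squares problem determines the beliefs and the sender's strategies in all purifiable truthful equilibria. Neither the receiver's payoff nor the disturbance enters that problem, which explains why \(\mu^\star\) and \(\Sigma^\star\) depend on neither. The argument uses the finiteness of \(E\) and the fact that the sender cares about a single posterior mean. It does not replace the more general results of HKP and \citet{jiang2019}.

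\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Proof of Lemma \ref{reduce}}

\begin{proof}
Let \(r\) be a best response to \(\mu\). At a given belief, the shocks for which two actions tie lie in finitely many hyperplanes, which are \(\eta\)-null. This gives \eqref{choice}, and shows that disclosing \(m\) pays the sender \(g(\mu(m))\), where \(g(b)=\int\max\tau(b,\zeta)\,\eta(d\zeta)\).

Let \(b<b'\). By \eqref{mono}, the integrand at \(b\) never exceeds the integrand at \(b'\). Under the shock \(\zeta=-U(\cdot,\frac{b+b'}{2})\), the receiver maximizes \(-d\) at \(b\) and \(d\) at \(b'\), so his unique choices are \(a_1\) and \(a_K\). The same holds in a neighborhood of this shock, which has positive probability. Hence \(g(b)<g(b')\).

The sender therefore ranks disclosures by \(\mu\), so sender optimality is (R1) and truth-leaning is (R2). Under these two conditions the off-path set is \(W\), so the condition on off-path beliefs is (R3).
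\end{proof}

\subsection{Proof of Lemma \ref{squares}}

\begin{proof}
The function \(Q\) is continuous and \(Q(\lambda)\geq\lambda(m,e)^2/p(e)\) for all \(m,e\), so it attains its minimum. It is strictly convex in \((x,y)\), which is affine in \(\lambda\), so all minimizers have the same \((x,y)\). Since \(Q\) is convex and \(\partial Q/\partial\lambda(m,e)=2[y(e)-x(m)]\), a transfer is a minimizer if and only if
\begin{equation}\label{foc}
x(m)\leq y(e)\ \text{ for all } m\precsim e,\ \text{ with equality if }\lambda(m,e)>0.
\end{equation}
Observe also that, under (R1) and (R2), nobody discloses an element of \(W\), while \(m\notin W\) is disclosed by type \(m\) for sure and otherwise only by types in \(W\). Bayesian consistency then amounts to
\begin{equation}\label{bayes}
p(m)[\nu(m)-\mu(m)]=\sum_{e\in W}p(e)\sigma(m|e)[V(e)-\nu(e)]\quad\text{for all }m\notin W.
\end{equation}
We pass between equilibria and minimizers through the relation
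\begin{equation}\label{link}
\lambda(m,e)=
\begin{cases}
p(e)\sigma(m|e)[V(e)-\nu(e)] & \text{if } e\in W,\\
0 & \text{if } e\notin W.
\end{cases}
\end{equation}

\emph{Uniqueness.} Given a reduced equilibrium \((\sigma,\mu)\), define \(\lambda\) by \eqref{link}. It is nonnegative by (R3), so it is a transfer. We have \(x=\mu\) outside \(W\) by \eqref{bayes}. Types in \(W\) pay nothing, so \(x=\nu=\mu\) on \(W\). Next, \(y=V\) on \(W\), and \(y=\nu\geq x=V\) outside \(W\). Thus \(x(m)\leq V(e)\leq y(e)\) whenever \(m\precsim e\). If \(\lambda(m,e)>0\), then \(\sigma(m|e)>0\) and \(e\in W\), so both inequalities are equalities. Hence \eqref{foc} holds and \(\mu=\mu^\star\).

\emph{Existence.} Given a minimizer \(\lambda\), put \(\mu=x\), and let \(V\) and \(W\) be defined from \(\mu\). By \eqref{foc}, \(V\leq y\) and
\begin{equation}\label{tight}
\lambda(m,e)>0\ \Rightarrow\ \mu(m)=V(e)=y(e).
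\end{equation}
A type \(e\in W\) pays nothing, by \eqref{tight} and \eqref{trans}. So \(\nu(e)=\mu(e)<V(e)\leq y(e)\), which proves (R3) and shows that \(e\) receives a positive amount. Conversely, a type \(e\) who receives a positive amount has \(V(e)=y(e)>\nu(e)\geq\mu(e)\). She therefore belongs to \(W\), and her receipts total \(p(e)[V(e)-\nu(e)]\).

Set \(\sigma(m|e)=\lambda(m,e)/\sum_{m'}\lambda(m',e)\) for \(e\in W\), and \(\sigma(e|e)=1\) for \(e\notin W\). Then (R2) and \eqref{link} hold, and (R1) follows from \eqref{tight}. By \eqref{link}, equation \eqref{bayes} is just the definition of \(x(m)\), so \((\sigma,\mu)\) is Bayesian consistent. Finally, each \(\mu(m)\) lies in \([0,1]\), since by Bayesian consistency and (R3) it is an average of face values.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
\emph{Necessity.} Let \((\sigma,\rho,\mu)\) be the limit of truth-leaning equilibrium outcomes \((\sigma^n,\rho^n,\mu^n)\) of \(\mathcal{G}_R(\eta^n)\), where \(\eta^n\to\delta_0\) weakly. By the lemmas, each outcome satisfies (i), and by \eqref{choice} it satisfies (iii). Both properties pass to the limit, as \(\Sigma^\star\) is closed and \(\mu^n=\mu^\star\). If \(a\notin\phi(\mu^\star(m))\), the set in \eqref{choice} is closed and omits \(0\), so \(\rho^n(a|m)\to0\). This is (ii).

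\emph{Sufficiency.} Assume (i)--(iii). For each \(b\in\mu(E)\), draw an action \(\alpha_b\in\phi(b)\) from the distribution that \(\rho\) prescribes at belief \(b\). Draw also a standard normal vector \(N\in\mathbb{R}^A\), with all draws independent. Let \(c_b(a)\) be the point of the interval \([\min\phi(b),\max\phi(b)]\) nearest to \(a\), and define
\[
\zeta^n(a)=-\frac1n\sum_{b\in\mu(E)}|c_b(a)-\alpha_b|+\frac{N(a)}{n^2}.
\]
The law \(\eta^n\) of \(\zeta^n\) is a finite mixture of nondegenerate normal laws, so it is a disturbance. Since \(\zeta^n\to0\) for every realization, \(\eta^n\to\delta_0\) weakly.

Fix a realization and a belief \(b\in\mu(E)\). For large \(n\), actions outside \(\phi(b)\) are not optimal at \(b\), because \(\zeta^n\to0\). On \(\phi(b)\), the payoff \(U(\cdot,b)\) is constant, \(c_b\) is the identity, and every \(c_{b'}\) with \(b'\neq b\) is constant by \eqref{mono}. So the advantage of \(\alpha_b\) over \(a\in\phi(b)\) is
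\[
\frac{|a-\alpha_b|}{n}+\frac{N(\alpha_b)-N(a)}{n^2}.
\]
It follows that \(\tau(b,\zeta^n)=\{\alpha_b\}\) for all large \(n\). By (i) and Lemma \ref{reduce}, \(\mathcal{G}_R(\eta^n)\) has a truth-leaning equilibrium outcome \((\sigma,\rho^n,\mu)\), and bounded convergence gives
\[
\rho^n(a|m)=\Pr\left[a\in\tau(\mu(m),\zeta^n)\right]\ \to\ \Pr\left[\alpha_{\mu(m)}=a\right]=\rho(a|m).
\]

\emph{Existence and the equilibrium property.} Take any \(\sigma\in\Sigma^\star\) and \(\mu=\mu^\star\), and let the receiver choose \(\max\phi(\mu^\star(m))\) after \(m\). This triple satisfies (i)--(iii). For any triple satisfying (i)--(iii), Bayesian consistency follows from (i), and receiver optimality is (ii). By (ii), (iii), and \eqref{mono}, the expected action after \(m\) is a weakly increasing function of \(\mu(m)\). Hence (R1) implies sender optimality.
\end{proof}

\end{document}
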